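# Benders inequalities and metric inequalities: a counterexample and a short proof for series-parallel subnetworks

Claude

*Autonomous unpublished manuscript*

**Abstract** Costa, Cordeau and Gendron stated that, in multicommodity capacitated network design, every non-trivial Benders inequality associated to an extreme ray of the dual cone is a metric inequality. We show that this statement is false in general, already for one commodity and four nodes. We prove that it holds for a network if and only if the subnetwork of every commodity is two-terminal series-parallel. In that case, it follows from a perturbation argument of a few lines. For arbitrary networks, we show that the statement becomes true once the dual cone is projected onto the variables that appear in the inequality. As a consequence, the extreme rays that do give metric inequalities always suffice to characterize feasibility.

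**Keywords** Multicommodity capacitated network design · Benders decomposition · Metric inequalities · Extreme rays · Series-parallel networks

## 1 Introduction

Feasibility conditions for multicommodity flows go back to Iri [10] and to Onaga and Kakusho [12], and they remain a standard source of cuts for network design [2, 9]. Costa, Cordeau and Gendron [7] compared several families of such cuts. This paper concerns their main result, and it uses their model and notation.

Let $G=(N,A,K)$ be a directed network in which commodity $k\in K$ has origin $O(k)$, destination $D(k)\neq O(k)$ and demand $d_k>0$. A *path* is directed and repeats no node. A *chain* also repeats no node, but may traverse arcs in either direction. The subnetwork $G^k=(N^k,A^k)$ is the union of all paths from $O(k)$ to $D(k)$, and is assumed to be non-empty. A capacity vector $\omega\geq 0$ is *feasible* if all demands can be routed simultaneously with total flow at most $\omega_{ij}$ on each arc $(i,j)$.

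The dual cone $P_D$ of this routing problem consists of the pairs $(\pi,\alpha)$ satisfying

$$\pi^k_j-\pi^k_i\leq\alpha_{ij},\qquad \forall (i,j)\in A^k,\ \forall k\in K, \tag{1}$$

$$\alpha_{ij}\geq 0,\quad \forall (i,j)\in A,\qquad\qquad \pi^k_{O(k)}=0,\quad\forall k\in K. \tag{2}$$

Its elements are called *rays*. A non-zero ray is *extreme* if, whenever it is a sum of two rays, both are nonnegative multiples of it. An arc of $A^k$ is *binding* for $k$ if (1) holds with equality. Two classes of inequalities are considered:

- *Benders inequalities* [4]. Each ray $(\pi,\alpha)$ gives the inequality
$$\sum_{(i,j)\in A}\alpha_{ij}\omega_{ij}\ \geq\ \sum_{k\in K}d_k\pi^k_{D(k)}, \tag{3}$$
which is called *non-trivial* if $\alpha\neq0$. By Farkas' lemma, $\omega$ is feasible if and only if it satisfies all these inequalities.
- *Metric inequalities.* For $\alpha\geq0$, let $\pi^k_i(\alpha)$ be the distance from $O(k)$ to $i$ in $G^k$ under arc lengths $\alpha$. Then $(\pi(\alpha),\alpha)$ is a ray, for which all arcs on shortest paths from the origins are binding. Its Benders inequality is called *metric*. (Some authors, e.g. [2], use this name for all inequalities (3); we follow [7].)

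Proposition 1 of [7] asserts that every network has the following property:

> **(M)** For each extreme ray $(\pi,\alpha)$ of $P_D$ with $\alpha\neq 0$, inequality (3) is metric.

This assertion is false, so no proof at the published level of generality exists. We determine instead exactly when (M) holds, and we give a short proof in all those cases.

Call $G^k$ *series-parallel* if every chain from $O(k)$ to $D(k)$ in $G^k$ is a path. Since each arc of $G^k$ lies on such a path, this means that no arc is traversed in opposite directions by two such chains. That condition is a classical characterization of the two-terminal networks built from single edges by series and parallel composition [8, 11]. Our proofs use only the definition by chains.

We establish the following results:

1. Property (M) holds if every $G^k$ is series-parallel (Proposition 1).
2. Property (M) fails for every other network (Proposition 2). It can fail even for a single commodity, an acyclic network, and a ray with $\pi\geq 0$ whose inequality has a positive right-hand side (Example 2).
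3. On every network, the analogue of (M) holds for the projection of $P_D$ onto the variables that appear in (3) (Proposition 3).
4. On every network, the metric inequalities associated to extreme rays of $P_D$ characterize feasibility (Proposition 4).

The tools are standard. The bound in Lemma 1 comes from [7], as does the idea of shifting potentials on a set of nodes. The links between extreme potentials, spanning trees of binding arcs, and partitions into two connected sets belong to network flow theory [1, 5]. The idea of judging extremality in the space of cut coefficients appears, for general polyhedra, in the work of Balas [3] and of Brandenberg and Stursberg [6]. We are not aware of an earlier counterexample to (M), or of another proof of it besides the one proposed in [7].

Section 2 contains the characterization and the counterexamples. Section 3 treats arbitrary networks, and Sect. 4 concludes.

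## 2 Benders and metric inequalities

We first give a test for a Benders inequality to be metric. We then prove the two halves of the characterization, and illustrate the second one with two examples.

**Lemma 1** *Every ray $(\pi,\alpha)$ satisfies $\pi^k_{D(k)}\leq\pi^k_{D(k)}(\alpha)$ for all $k\in K$, with equality if some path from $O(k)$ to $D(k)$ consists of arcs binding for $k$. Inequality (3) is metric if and only if equality holds for all $k$.*

*Proof* Summing (1) along a path from $O(k)$ to $D(k)$ shows that $\pi^k_{D(k)}$ is at most the length of that path, with equality if its arcs are binding. This gives the first claim. The only metric inequality with coefficients $\alpha$ has right-hand side $\sum_k d_k\pi^k_{D(k)}(\alpha)$. Since every $d_k$ is positive, the second claim follows. □

**Proposition 1** *If every $G^k$ is series-parallel, then (M) holds.*

*Proof* Let $(\pi,\alpha)$ be an extreme ray with $\alpha\neq0$, and fix $k$. Let $S\subseteq N^k$ consist of $O(k)$ and the nodes joined to it by chains of binding arcs. No arc between $S$ and $N^k\setminus S$ is binding.

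Suppose that $D(k)\notin S$. For small $\varepsilon>0$, adding $\varepsilon$ or $-\varepsilon$ to $\pi^k$ on $N^k\setminus S$ gives two rays whose average is $(\pi,\alpha)$. They differ from $(\pi,\alpha)$ but have the same $\alpha\neq0$, so they are not multiples of it. This contradicts extremality.

Hence a chain of binding arcs joins $O(k)$ to $D(k)$. By hypothesis this chain is a path, and Lemma 1 applies. □

The hypothesis was used only in the last line. To show that it is necessary, we need a way to construct extreme rays. Below, connectedness ignores the directions of arcs.

**Lemma 2** *Let $l\in K$ and $\sigma\in\{-1,1\}$. Partition $N^l$ into sets $S\ni O(l)$ and $\overline S$, each inducing a connected subgraph of $G^l$. Define*

- *$\pi^l=0$ on $S$ and $\pi^l=\sigma$ on $\overline S$;*
- *$\alpha_{ij}=\max\{0,\pi^l_j-\pi^l_i\}$ for $(i,j)\in A^l$, and $\alpha_{ij}=0$ otherwise;*
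- *$\pi^k=\pi^k(\alpha)$ for $k\neq l$.*

*If $\alpha\neq0$, then $(\pi,\alpha)$ is an extreme ray of $P_D$.*

*Proof* The pair satisfies (1) and (2). Write it as a sum of two rays, and let $(\hat\pi,\hat\alpha)$ be either summand. Every constraint of (1)–(2) that is tight at $(\pi,\alpha)$ is also tight at $(\hat\pi,\hat\alpha)$.

The arcs of $A^l$ inside $S$ or inside $\overline S$ are binding for $l$ and have $\alpha_{ij}=0$. Hence $\hat\pi^l$ is constant on each of the two sets. It vanishes at $O(l)$, so $\hat\pi^l=\lambda\pi^l$ for some $\lambda$.

Every arc of $A$ either has $\alpha_{ij}=0$ or is binding for $l$. Hence $\hat\alpha=\lambda\alpha$, and $\lambda\geq0$ because $\alpha\neq0$. Finally, for $k\neq l$, every node of $N^k$ is reached from $O(k)$ by a shortest path, whose arcs are binding for $k$. Summing along these paths gives $\hat\pi^k=\lambda\pi^k$. □

**Proposition 2** *If some $G^l$ is not series-parallel, then (M) fails.*

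*Proof* Take a chain from $O(l)$ to $D(l)$ that traverses an arc $(u,v)$ backwards, and extend it to a spanning tree of $G^l$. Deleting $(u,v)$ splits the tree into a part $S$ containing $O(l)$ and $v$, and a part $\overline S$ containing $u$ and $D(l)$.

Apply Lemma 2 with $\sigma=-1$. Since $\alpha_{uv}=1$, we obtain an extreme ray with $\alpha\neq0$. As $\pi^l_{D(l)}=-1<0\leq\pi^l_{D(l)}(\alpha)$, its inequality is not metric, by Lemma 1. □

*Example 1* Consider the Wheatstone network, with arcs $(1,2)$, $(1,3)$, $(2,3)$, $(2,4)$, $(3,4)$ and a single commodity of demand $d$ from node 1 to node 4. Let

$$(\pi_1,\pi_2,\pi_3,\pi_4)=(0,-1,0,-1),\qquad \alpha_{23}=1,\qquad \alpha_{ij}=0\ \text{ otherwise}.$$

This is the ray of Lemma 2 for $S=\{1,3\}$ and $\sigma=-1$. Its extremality can also be checked directly. The tight constraints say that the four other $\alpha_{ij}$ vanish and that $\pi_3=\pi_1=0$, $\pi_4=\pi_2$ and $\pi_3-\pi_2=\alpha_{23}$, and their solutions form a line. The Benders inequality of this ray is $\omega_{23}\geq-d$, whereas the metric inequality for the same $\alpha$ is $\omega_{23}\geq0$.

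The example also locates the gap in the proof proposed in [7]. That proof forms a set $T^l$ from the nodes that follow the first non-binding arc of some origin-destination path. It then asserts that the minimum slack $\delta$ over the arcs entering $T^l$ is positive. Here arc $(1,2)$ is non-binding, so the path $1,2,3,4$ gives $T^l=\{2,3,4\}$. But the binding arc $(1,3)$ enters this set, and thus $\delta=0$.

The inequality in Example 1 is satisfied by every $\omega\geq0$. One might therefore hope to save (M) by considering only inequalities that can be violated, or only rays with $\pi\geq0$. The next example rules out both repairs.

*Example 2* Consider a single commodity of demand $d$ from node 1 to node 8. The network consists of the two paths

$$1\to2\to3\to4\to8,\qquad\qquad 1\to5\to6\to7\to8,$$

together with the arcs $(2,6)$, $(3,5)$, $(3,7)$ and $(4,6)$. It is acyclic, and every arc lies on a path from 1 to 8.

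Let $S=\{1,3,5,7\}$. This set is connected by $(1,5)$, $(3,5)$, $(3,7)$, and its complement is connected by $(2,6)$, $(4,6)$, $(4,8)$. Lemma 2 with $\sigma=1$ gives an extreme ray with $\pi\geq0$. Its Benders inequality is the cutset inequality

$$\omega_{12}+\omega_{34}+\omega_{56}+\omega_{78}\geq d .$$

Every path from 1 to 8 begins with $1\to2$ or $1\to5\to6$, and ends with $7\to8$ or $3\to4\to8$. It therefore uses at least two of the four arcs in the inequality, and the path $1,2,3,4,8$ uses exactly two. The metric inequality for the same $\alpha$ thus has right-hand side $2d$.

## 3 Metric inequalities on arbitrary networks

The potentials of intermediate nodes help to make the rays above extreme, although they do not appear in (3). In this section we eliminate them. No series-parallel assumption is made.

Let $Q_D$ be the image of $P_D$ under the projection $(\pi,\alpha)\mapsto(p,\alpha)$, where $p_k=\pi^k_{D(k)}$, and write $p_k(\alpha)=\pi^k_{D(k)}(\alpha)$. We claim that

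$$Q_D=\{(p,\alpha)\mid \alpha\geq0,\ p\leq p(\alpha)\}. \tag{4}$$

One inclusion is Lemma 1. For the other, start from $(\pi(\alpha),\alpha)$ and lower each $\pi^k_{D(k)}$ to $p_k$. This preserves (1), because no arc of $A^k$ leaves $D(k)$. Thus $Q_D$ is the dual cone of the path formulation of the routing problem. It is polyhedral, and (4) shows that it contains no line.

**Proposition 3** *Every extreme ray $(p,\alpha)$ of $Q_D$ with $\alpha\neq0$ satisfies $p=p(\alpha)$, and hence gives a metric inequality.*

*Proof* By (4), both terms in

$$(p,\alpha)=(p(\alpha),\alpha)+(p-p(\alpha),0)$$

belong to $Q_D$. The second term is therefore a multiple of $(p,\alpha)$. Since $\alpha\neq0$, it must be zero. □

Returning to $P_D$, we find that the extreme rays violating (M) can always be discarded.

**Proposition 4** *A capacity vector $\omega\geq0$ is feasible if and only if it satisfies all the metric inequalities that are associated to extreme rays of $P_D$.*

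*Proof* Necessity holds for all Benders inequalities. For sufficiency, note that (3) depends linearly on $(p,\alpha)$ and that $Q_D$ is generated by its extreme rays. It is therefore enough to impose (3) for the extreme rays of $Q_D$.

Those with $\alpha=0$ have $p\leq0$ and impose no condition. By Proposition 3, each of the others has the form $(p(\alpha),\alpha)$. It remains to check that $(\pi(\alpha),\alpha)$ is then extreme in $P_D$.

Write $(\pi(\alpha),\alpha)$ as a sum of two rays, and let $(\hat\pi,\hat\alpha)$ be either summand. Projecting the sum onto $Q_D$ gives $\hat\alpha=\lambda\alpha$ for some $\lambda\geq0$. The arcs on shortest paths from the origins are binding for the sum, and hence for $(\hat\pi,\hat\alpha)$. Summing along these paths gives $\hat\pi=\lambda\pi(\alpha)$. □

## 4 Conclusion

Proposition 1 of [7] does not hold as stated. It holds precisely when the subnetwork of every commodity is series-parallel. In any network, a non-trivial extreme ray has a chain of binding arcs from each origin to its destination, and the series-parallel condition ensures that this chain is a path. For arbitrary networks, a valid statement is obtained by replacing $P_D$ with its projection $Q_D$.

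Propositions 2–4 of [7] do not rely on the faulty statement. In particular, strengthening a Benders inequality by shortest path computations, as proposed there, remains valid. Example 2 shows that this procedure can strictly improve a cut even when the cut comes from an extreme ray.

## References

1. Ahuja, R.K., Magnanti, T.L., Orlin, J.B.: Network Flows: Theory, Algorithms, and Applications. Prentice Hall, Englewood Cliffs (1993)
2. Atamtürk, A., Günlük, O.: Multi-commodity multi-facility network design. arXiv:1707.03810 (2017)
3. Balas, E.: Projection with a minimal system of inequalities. Comput. Optim. Appl. **10**, 189–193 (1998)
4. Benders, J.F.: Partitioning procedures for solving mixed-variables programming problems. Numer. Math. **4**, 238–252 (1962)
5. Borgwardt, S., Finhold, E., Hemmecke, R.: Quadratic diameter bounds for dual network flow polyhedra. arXiv:1408.4184 (2014)
6. Brandenberg, R., Stursberg, P.: Refined cut selection for Benders decomposition: applied to network capacity expansion problems. Math. Methods Oper. Res. **94**, 383–412 (2021)
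7. Costa, A.M., Cordeau, J.-F., Gendron, B.: Benders, metric and cutset inequalities for multicommodity capacitated network design. Comput. Optim. Appl. **42**, 371–392 (2009)
8. Duffin, R.J.: Topology of series-parallel networks. J. Math. Anal. Appl. **10**, 303–318 (1965)
9. Greening, L.M., Dey, S.S., Erera, A.L.: Strengthening dual bounds for multicommodity capacitated network design with unsplittable flow constraints. arXiv:2512.25018
10. Iri, M.: On an extension of the maximum-flow minimum-cut theorem to multicommodity flows. J. Oper. Res. Soc. Jpn. **13**, 129–135 (1971)
11. Milchtaich, I.: Network topology and the efficiency of equilibrium. Games Econ. Behav. **57**, 321–346 (2006)
12. Onaga, K., Kakusho, O.: On feasibility conditions of multicommodity flows in networks. IEEE Trans. Circuit Theory **18**, 425–429 (1971)
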